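# SHORTER QUERY SYSTEMS FOR OUTLIERS IN A HIDDEN FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the problem of Testing for Hidden Function's Outliers (HFO), an adversary hides a function $f:[N]\to[M]$ that takes at most $\ell$ values. A user asks a fixed list of OR queries and must report every value with at most $k$ preimages, along with those preimages. The known polynomial-time solution uses $(k+\ell)k\ell\,\mathrm{polylog}(N,M)$ queries. We construct, deterministically and in polynomial time, a system of
$$O\Big(k^2\ell\log N+\frac{k\ell^2\log M}{\gamma}\Big)\ \text{ queries, where }\ \gamma=1+\frac{\log k}{(\log\ell)^4\log\log 4k}.$$
This improves the known bound for all parameters. The divisor $\gamma$ also takes it below the non-constructive bound given by random selectors, and comes from arranging Ruzsa–Szemerédi graphs in a binary tree. We complement the construction with a new lower bound. Together with two elementary systems, these results determine the query complexity of HFO within a single logarithmic factor for all $N,M,\ell,k$. For large domains, we show that the remaining gap is the classical gap for superimposed codes.

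## 1 INTRODUCTION

Rare values in data are hard to find with pooled tests, because one frequent value can make almost every test that mentions it positive. The paper *Testing for Outliers in a Hidden Function* (Anonymous, n.d.), called *the HFO paper* below, modeled this difficulty as a deterministic query problem. It gave a solution based on polynomials over finite fields, in the tradition of Kautz & Singleton (1964), and asked for the remaining gaps to be narrowed.

A closely related object appeared earlier in wireless networks. Jurdziński et al. (2018, Lemma 3) proved, for $M=N$, that *witnessed cluster aware strong selectors* of size $O((k+\ell)\ell k^2\log N)$ exist. If the witness requirement is dropped, their random experiment solves HFO with
$$O(k^2\ell\log N+k\ell^2\log M)\tag{1}$$
queries, without a deterministic polynomial-time construction. We regard (1) as the existential benchmark.

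### 1.1 THE PROBLEM AND NOTATION

Write $[n]=\{0,\dots,n-1\}$. Logarithms are binary and implied constants are absolute. Throughout, $N\ge2$, $1\le k\le N$ and $2\le\ell\le M$.

A *query system* (QS) of length $t$ is a list of $t$ subsets of $[N]\times[M]$. Let $A_{x,y}$ be the set of queries containing $(x,y)$. The feedback for $f$ is the set $\bigcup_xA_{x,f(x)}$ of positive queries. The QS *solves $(N,M,\ell,k)$-HFO* if, for every $f$ with at most $\ell$ values, the feedback determines all pairs $(y,f^{-1}(y))$ with $|f^{-1}(y)|\le k$. We denote the least possible length by $H=H(N,M,\ell,k)$.

An indexed family of sets is *$d$-cover-free*, or a *superimposed code*, if no member lies in the union of at most $d$ others. Let $T(d,n)$ be the least size of a ground set carrying such a family with $n$ members. For $d\ge1$ and $n\ge2$,
$$\Omega\Big(\min\Big\{n,\frac{d^2\log n}{\log 2d}\Big\}\Big)\le T(d,n)\le O(d^2\log n).\tag{2}$$
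See D'yachkov & Rykov (1982), Füredi (1996) and Clementi et al. (2001) for the lower bound, and Porat & Rothschild (2011) for a polynomial-time construction.

### 1.2 TECHNICAL CONTRIBUTION

**Upper bounds.** The main theorem of the HFO paper, stated there for threshold $k-1$, gives length
$$O\Big((k+\ell)k\ell\cdot\frac{\log NM}{\log\min\{k,\ell\}}\cdot\frac{\log N}{\log k}\cdot\frac{\log M}{\log\ell}\cdot(\log k+\log\log N)(\log\ell+\log\log M)\Big).$$
Theorem 1 proves the bound in our abstract, which is always smaller by a factor $\Omega(\log NM)$. Its second term also improves that of (1) by the factor $\gamma$, which is unbounded as $k$ grows with $\ell$ fixed. Tolerating $\alpha$ wrong answers adds a term $O(k\ell\alpha)$.

Theorem 2 treats large $N$. It places $H$ between $\frac\ell2T(k,\lceil N/2\rceil)$ and $O(\ell\,T(3k,2N))$.

**Lower bounds.** The HFO paper states the lower bound $\Omega(\ell\min\{k^2\log_kN,N\})$. This is linear in $\ell$, so it leaves a polynomial gap when $\ell\gg k$.

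That statement also needs a correction. Asking for each bit of each $f(x)$ recovers $f$ with $N\lceil\log M\rceil$ queries, which is $o(\ell N)$ when $M=\ell=k=\sqrt N\to\infty$. Theorem 3 proves the stated bound capped at $N$, and supplies the missing term quadratic in $\ell$. Up to logarithmic factors, the complexity of HFO is therefore
$$\min\{N,\ Mk^2,\ k\ell(k+\ell)\}.$$

### 1.3 WHY PRODUCT QUERIES ARE NOT ENOUGH

Each query in the HFO paper is the product of a set of arguments and a set of values. With better codes, product queries attain (1). However, Proposition 5 shows that they always need $\Omega(\min\{N,k\log M\})$ queries. For fixed $\ell$, our coefficient of $\log M$ is only $O(k\log\log k/\log k)$. To achieve this, the grouping of arguments into queries must depend on the value.

**Paper overview.** Section 2 contains the upper bounds and Section 3 the lower bounds. Appendices A and B discuss open directions and limitations.

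## 2 A SHORTER UNIVERSAL QS FOR HFO

Call a QS *$\beta$-isolating* if, for every $(x,y)$, every $K\subseteq[N]\setminus\{x\}$ with $|K|\le k$, and every $L\subseteq[M]\setminus\{y\}$ with $|L|\le\ell$,
$$\Big|A_{x,y}\setminus\Big(\bigcup_{x'\in K}A_{x',y}\ \cup\bigcup_{y'\in L}\ \bigcup_{x'\in[N]}A_{x',y'}\Big)\Big|\ge\beta .$$
This is a quantitative form of the uniqueness properties in the HFO paper, whose decoder we also use.

**Main ideas of the construction.** The QS consists of $m$ copies of a *block*. A block has a set $D$ of queries and two alphabets, $\Sigma$ for arguments and $\Gamma$ for values. A pair carrying symbols $\sigma,\omega$ enters a set $a(\sigma,\omega)\subseteq D$ of exactly $s$ queries. Two functions $\kappa$ and $\mu$ bound how many of these can be covered by another argument and by another value, respectively.

The *flat block* has $s=1$ and gives (1). It is essentially the method of Porat & Rothschild (2011) applied in two coordinates.

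The *tree block* is the new ingredient. Here the $s=\Theta(\ell)$ queries of a pair correspond to the leaves of a binary tree. Another value can cover leaves on both sides of a node only if a rare coincidence occurs at that node. Covering $n$ leaves therefore requires $n-1$ coincidences, and coincidences at different nodes are independent.

At each node we use a version of the induced matchings of Fischer et al. (2002), in the nearly balanced form due to Goel et al. (2012). We prove the properties we need, because the dependence on the parameters matters. Logarithmic savings over random choice have a precedent, for conditions on pairs of codewords, in the Sperner capacity theorem of Gargano et al. (1994).

---

**Input:** $N,M,\ell,k$.

**Step 1:** *Choosing the block.* Put $b=\lceil\log\ell\rceil+4$ and $\lambda_0=\lfloor\log k/(48b^4\log\log4k)\rfloor$. If $\lambda_0=0$ or $\ell\log M<k\log N$, perform Steps 2 and 5. Otherwise perform Steps 3, 4 and 5.

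**Step 2:** *Flat block.* Put $s=\lambda=1$, $\Sigma=[16k]$, $\Gamma=[16\ell]$, $D=\Sigma\times\Gamma$ and $a(\sigma,\omega)=\{(\sigma,\omega)\}$. Let $\kappa$ and $\mu$ be the indicators of equality on $\Sigma$ and $\Gamma$.

**Step 3:** *Matchings.* Put $s=2^b$, $\lambda=\lambda_0$, $\delta=\lambda+b+1$, $w=2b\delta$ and $q=12b$. Let $U=[q]^w$ and $G=\mathbb Z_{2w}^{[w]\times[q]}$. For $u\in U$, let $v_u\in G$ be the indicator vector of $\{(h,u_h):h\in[w]\}$, and put
$$\phi_u(z)=\sum_{h\in[w]}z_{h,u_h}\in\mathbb Z_{2w}.$$
The set $\{z:\phi_u(z)\in[w-\delta]\}$ has $p=\frac12(1-\frac1{2b})|G|$ elements. Enumerate it by an injection $\pi^0_u:[p]\to G$, and put $\pi^1_u(i)=\pi^0_u(i)+v_u$. Call $u,u'$ *close* if they agree in at least $\delta$ positions.

**Step 4:** *Tree block.* Take the complete binary tree with leaves $\{0,1\}^b$. Its $s-1$ internal nodes are the shorter binary strings. Put $R=\lceil64ks/|G|^b\rceil$ and $D=\{0,1\}^b\times G^b\times[R]$.

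A symbol $\omega\in\Gamma$ assigns an element $\omega(\nu)\in U$ to each internal node $\nu$. A symbol $\sigma=(i,r)\in\Sigma$ consists of $i=(i_1,\dots,i_b)\in[p]^b$ and a number $r_j\in[R]$ for each leaf $j$. For each leaf $j=j_1\dots j_b$, the set $a(\sigma,\omega)$ contains the element
$$(j,z_1,\dots,z_b,r_j),\qquad z_h=\pi^{j_h}_{\omega(j_1\dots j_{h-1})}(i_h).$$
Define
$$\kappa((i,r),(i',r'))=\mathbf 1[i=i']\cdot|\{j:r_j=r'_j\}|,$$
$$\mu(\omega,\omega')=1+|\{\nu:\omega(\nu),\omega'(\nu)\text{ are close}\}|.$$

**Step 5:** *Assigning symbols.* Let $m$ be the least integer with $ms\ge4(k\log N+\ell\log M/\lambda)$. Compute words $\sigma_x\in\Sigma^m$ for $x\in[N]$ and $\omega_y\in\Gamma^m$ for $y\in[M]$ such that, whenever $x\ne x'$ and $y\ne y'$,
$$\sum_{n\in[m]}\kappa(\sigma_{x,n},\sigma_{x',n})\le2\log N+\frac{ms}{8k},\qquad\sum_{n\in[m]}\mu(\omega_{y,n},\omega_{y',n})\le\frac{2\log M}{\lambda}+\frac{ms}{8\ell}.\tag{3}$$

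**Output:** The queries indexed by $[m]\times D$, with $A_{x,y}=\bigcup_n\{n\}\times a(\sigma_{x,n},\omega_{y,n})$.

Figure 1: Construction of the QS.

---

**Input:** The QS and its feedback.

**Filter:** For each $y$, let $V_y$ be the set of $x$ such that every query in $A_{x,y}$ is positive.

**Output:** All pairs $(y,V_y)$ with $|V_y|\le k$.

Figure 2: Decoding.

---

**Theorem 1.** *The algorithms in Figures 1 and 2 solve $(N,M,\ell,k)$-HFO with*
$$O\Big(k^2\ell\log N+\frac{k\ell^2\log M}{\gamma}\Big)$$
*queries, where $\gamma=1+\log k/((\log\ell)^4\log\log4k)$. Both run deterministically in time polynomial in $N$ and $M$.*

*Proof.* **Properties of a block.** Write $a(*,\omega)=\bigcup_\sigma a(\sigma,\omega)$. We show that both blocks have the following properties, where expectations are over independent uniform symbols.

(a) $|a(\sigma,\omega)\cap a(\sigma',\omega)|\le\kappa(\sigma,\sigma')$ always, and $\mathbb E\,2^{\kappa}\le2^{s/(8k)}$.

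(b) $|a(\sigma,\omega)\cap a(*,\omega')|\le\mu(\omega,\omega')$ always, and $\mathbb E\,2^{\lambda\mu}\le2^{\lambda s/(8\ell)}$.

(c) $|D|=O(k\ell s)$ and $s\le k$.

For the flat block they follow from the definitions and the inequality $1+v\le4^v$ for $v\ge0$. We turn to the tree block.

**Proof of (c).** We have $16\ell\le s<32\ell$ and $\delta\le2b\lambda$. By the choice of $\lambda$, it follows that $4b\delta\le8b^2\lambda\le\log k$. Hence
$$\log(|G|^b)=24b^3\delta\log(4b\delta)\le48b^4\lambda\log\log4k\le\log k .$$
Thus $s\le|G|^b\le k$ and $R\ge s$. Moreover, $|D|=sR|G|^b\le65ks^2=O(k\ell s)$.

**Proof of (a).** The maps $\pi_u^0,\pi_u^1$ are injective. So the elements of $a((i,r),\omega)$ and $a((i',r'),\omega)$ at leaf $j$ coincide exactly when $i=i'$ and $r_j=r_j'$. This proves the first assertion.

Bernoulli's inequality gives $p^b\ge|G|^b/(2s)$. Since $s\le R$,
$$\mathbb E\,2^\kappa=1+\frac{(1+1/R)^s-1}{p^b}\le1+\frac{2s}{R}\cdot\frac{2s}{|G|^b}\le1+\frac s{16k}\le2^{s/(8k)}.$$

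**Proof of (b).** We first claim that
$$\pi^0_u(i)\in\operatorname{im}\pi^0_{u'}\ \text{ and }\ \pi^1_u(i)\in\operatorname{im}\pi^1_{u'}\quad\Longrightarrow\quad u,u'\text{ are close}.\tag{4}$$
Note that $\phi_{u'}(v_u)$ is the number of positions where $u$ and $u'$ agree. Suppose this number is less than $\delta$ and $z=\pi_u^0(i)$ lies in $\operatorname{im}\pi^0_{u'}$. Then $\phi_{u'}(z)\in[w-\delta]$, so $\phi_{u'}(z+v_u)\in[w]$. On $\operatorname{im}\pi^1_{u'}$, however, $\phi_{u'}$ takes only the values $w,\dots,2w-\delta-1$. This proves (4).

Now let $I$ be the set of leaves whose element of $a(\sigma,\omega)$ lies in $a(*,\omega')$, and suppose $I\neq\emptyset$. Exactly $|I|-1$ internal nodes have a leaf of $I$ in both of their subtrees. Let $\nu$ be such a node, of length $h-1$. The coordinate $z_h$ at those two leaves gives the premise of (4) for $u=\omega(\nu)$, $u'=\omega'(\nu)$ and the index $i_h$. So $\omega(\nu)$ and $\omega'(\nu)$ are close. It follows that $|I|\le\mu(\omega,\omega')$.

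Two independent uniform elements of $U$ are close with probability at most
$$\binom w\delta q^{-\delta}\le(e/6)^\delta\le2^{-\delta}.$$
The nodes are independent, $2^{\lambda-\delta}=1/(2s)$, and $s\ge16\ell$. Therefore
$$\mathbb E\,2^{\lambda\mu}\le2^\lambda\Big(1+\frac1{2s}\Big)^{s-1}\le2^{\lambda+1}\le2^{\lambda s/(8\ell)}.$$

**Finding the words.** For independent uniform words $\sigma_x$, property (a) shows that
$$\Psi=\sum_{x\ne x'}\prod_{n\in[m]}2^{\kappa(\sigma_{x,n},\sigma_{x',n})}$$
has mean at most $N^22^{ms/(8k)}$. Fix the $Nm$ symbols one at a time, each time minimizing the conditional expectation of $\Psi$. At the end, every summand is at most $N^22^{ms/(8k)}$. Taking logarithms gives the first half of (3). The same procedure with $2^{\lambda\mu}$ and property (b) gives the second half.

**From isolation to decoding.** Each $A_{x,y}$ has $ms$ elements. By (a), (b) and (3), the number left after removing those covered by $K$ and $L$ is at least
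$$ms-k\Big(2\log N+\frac{ms}{8k}\Big)-\ell\Big(\frac{2\log M}\lambda+\frac{ms}{8\ell}\Big)\ge\frac{ms}4\ge1.\tag{5}$$
So the QS is $(ms/4)$-isolating.

Figure 2 is correct for every $1$-isolating QS. Indeed, $V_y\supseteq f^{-1}(y)$ always holds, so no value with more than $k$ preimages is reported. Suppose $|f^{-1}(y)|\le k$ and $f(x)\ne y$. Isolation with $K=f^{-1}(y)$ and $L=f([N])\setminus\{y\}$ gives a negative query in $A_{x,y}$. Hence $V_y=f^{-1}(y)$.

**Length.** By (c) and the minimality of $m$, the length is
$$m|D|=O(k\ell\cdot ms)=O(k^2\ell\log N+k\ell^2\log M/\lambda).$$
Note that $b\le6\log\ell$. If the tree block is used, then $\lambda=\Omega(\gamma)$. If the flat block is used, then either $\lambda_0=0$ and $\gamma=O(1)$, or the first term dominates. The stated bound follows in each case.

**Running time.** Each conditional expectation is a sum of at most $\max\{N,M\}^2$ products of $m$ averages. Each average involves at most $\max\{|\Sigma|,|\Gamma|\}^2$ integers with $O(\lambda s)$ bits. It therefore suffices to check that the alphabets have polynomial size.

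This is clear for the flat block. For the tree block, $|U|\le|G|\le k$ and $R\le65k^2$, so $\log|\Sigma|+\log|\Gamma|=O(\ell\log k)$. Step 1 guarantees $\ell\le k^{1/4}$ and $\log M\ge k/\ell$, so this quantity is $O(\log M)$. Finally, decoding scans each $A_{x,y}$ once. $\square$

### 2.1 TOLERATING WRONG ANSWERS

Suppose the adversary may flip up to $\alpha$ answers. In Step 5, also require $ms\ge4(2\alpha+1)$. By (5), the QS is then $(2\alpha+1)$-isolating. Put $x$ into $V_y$ when at most $\alpha$ queries in $A_{x,y}$ are reported negative.

Every true pair passes this filter. A false pair whose value has at most $k$ preimages receives at least $\alpha+1$ negative reports, so it fails. Decoding remains exact, and the bound of Theorem 1 gains only the term $O(k\ell\alpha)$.

### 2.2 LARGE DOMAINS AND OPTIMAL SUPERIMPOSED CODES

For large $N$, the factor $k^2\log N$ can be replaced by the length of an optimal superimposed code, wherever that length lies in the range (2).

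We use the following bound from Frankl's random walk method (Frankl, 1987; see Frankl & Tokushige, 2018). Suppose any two members of a set family, not necessarily distinct, share at least $z$ points. Then a random set, containing each point independently with probability $\theta<1/2$, belongs to the family with probability at most $(\theta/(1-\theta))^z$.

**Theorem 2.** *There is an absolute constant $c_1$ such that, whenever $N\ge(2k)^{c_1\lceil(\ell\log M)/k\rceil}$,*
$$\tfrac\ell2\,T(k,\lceil N/2\rceil)\le H\le O(\ell\,T(3k,2N)).$$

*Proof.* **Pruning a code.** Take a $3k$-cover-free family $\mathcal F$ of $2N$ sets on $n=T(3k,2N)$ points. Let $r$ be the largest integer with $\sum_{i\le r}\binom ni\le N$. Since $2^n\ge2N$, we have $r<n$, and so $(en/(r+1))^{r+1}>N$.

By (2), the ratio $v=\log N/(r+1)$ satisfies $2^v=O(k^2v)$, whence $v=O(\log2k)$. For large $c_1$, this gives $r=\Omega(\log N/\log2k)$. Using the hypothesis on $N$, we obtain
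$$kr=\Omega(\log N+\ell\log M).$$

At most $N$ members of $\mathcal F$ have a subset of size at most $r$ that lies in no other member. Choose $N$ of the remaining members and call them $F_x$, $x\in[N]$. Any $2k$ or fewer other members leave more than $kr$ points of $F_x$ uncovered. Otherwise the uncovered points would split into at most $k$ pieces of size at most $r$, each inside another member, contradicting $3k$-cover-freeness.

Replace each point by $\rho$ copies, where $\rho=O(1)$ is chosen so that $2^{\rho kr}>NM^{\ell+1}$.

**Hashing the values.** For each value $y$ and point $i$, choose $h_y(i)\in[3\ell]$ independently and uniformly. Put $A_{x,y}=\{(i,h_y(i)):i\in F_x\}$. This QS has length $3\ell\rho n$.

Fix $x,y,L$ as in the definition of isolation. Let $E$ be the set of points $i$ with $h_y(i)=h_{y'}(i)$ for some $y'\in L$. Points belong to $E$ independently, with a common probability at most $1/3$.

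If $1$-isolation fails for $x,y,L$, then $E\supseteq F_x\setminus\bigcup_{x'\in K}F_{x'}$ for some permitted $K$. Any two sets with this property share at least $\rho kr$ points. By Frankl's bound, failure has probability at most $2^{-\rho kr}$. There are at most $NM^{\ell+1}$ triples $(x,y,L)$, so some outcome is $1$-isolating.

**The lower estimate.** The hypothesis gives $2k,\ell\le N^{1/c_1}$. For large $c_1$, (2) then yields $\ell\,T(k,\lceil N/2\rceil)\le N$. The claim follows from inequality (7) below. $\square$

## 3 LOWER BOUND FOR ALL PARAMETERS

**Theorem 3.** *Let $\Delta=k^2\log N/\log2k$. Every QS solving $(N,M,\ell,k)$-HFO has length*
$$\Omega\Big(\min\Big\{N,\ \ M\Delta,\ \ \ell\Delta+k\ell^2\Big(1+\frac{\log M}{\log(k\ell)}\Big)\Big\}\Big).$$
*If it tolerates $\alpha$ wrong answers, its length is also $\Omega(\min\{N,k\ell\alpha\})$.*

*Proof.* Let $t\ge1$ be the length.

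**Jamming queries with a partial function.** Fix $0\le d\le\ell-1$. We maintain sets $X$ and $Y$ of unused arguments and values, initially $[N]$ and $[M]$, and a partial function $f_0$ defined outside $X$. At each moment, put
$$J=\bigcup_{x\notin X}A_{x,f_0(x)},\qquad B_{x,y}=A_{x,y}\setminus J,\qquad C_y=\bigcup_{x\in X}B_{x,y}.$$

Perform $d$ rounds. In each round, choose $y\in Y$ with the largest $|C_y|$. While some $x\in X$ has $B_{x,y}\ne\emptyset$, set $f_0(x)=y$ and delete $x$ from $X$. Then delete $y$ from $Y$.

Every assignment enlarges $J$, so at most $t$ arguments are deleted. A round adds to $J$ the whole set $C_y$ chosen at its start, and all sets $C_{y'}$ only shrink. Thus, for a surviving $y$, each round added at least $|C_y|$ queries to $J$, and $C_y$ is disjoint from $J$. At the end,
$$|X|\ge N-t,\qquad C_y=\emptyset\ \ (y\notin Y),\qquad|C_y|\le\frac t{d+1}\ \ (y\in Y).$$

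**A necessary condition.** Let $x\in X$ and $y\in Y$. Let $g:X\to[M]$ satisfy $g(x)\ne y$ and $|g^{-1}(y)|\le k$, and take at most $\ell-1-d$ values in $Y\setminus\{y\}$. Then
$$B_{x,y}\cup B_{x,g(x)}\not\subseteq\bigcup_{x'\in X\setminus\{x\}}B_{x',g(x')}.\tag{6}$$
Indeed, compare $f_0\cup g$ with the function obtained from it by sending $x$ to $y$. Both take at most $\ell$ values, and they require different outputs. If (6) failed, they would have the same feedback.

**The term $\ell\Delta$.** Suppose $t\le N/2$ and take $d=\lfloor\ell/2\rfloor\ge1$, so that $|C_y|\le2t/\ell$. Fix $y\in Y$ and $y_0\notin Y$. Apply (6) to maps that send at most $k$ arguments to $y$ and the rest of $X$ to $y_0$. It shows that $(B_{x,y})_{x\in X}$ is $k$-cover-free on $C_y$. So every solving QS satisfies
$$t\ge\min\{N/2,\ \tfrac\ell2T(k,\lceil N/2\rceil)\}.\tag{7}$$
This is the superimposed-code argument of the HFO paper. The jamming step ensures that the sets used in it come from actual functions.

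From now on assume $t\le cN$ for a sufficiently small constant $c\le1/16$, since otherwise both assertions hold. By (2) and (7),
$$t=\Omega(\ell\Delta)=\Omega(k^2\ell).\tag{8}$$
In particular, $k\le N/8$ when $c$ is small enough.

If $\alpha$ errors are tolerated, the two feedbacks compared above must differ in at least $2\alpha+1$ queries. Among any $k+1$ sets $B_{x,y}$, each then has $2\alpha+1$ elements outside the others. Hence $2t/\ell\ge(k+1)(2\alpha+1)$, which proves the second assertion.

**Either $t=\Omega(k\ell^2)$ or $t=\Omega(M\Delta)$.** By (8), we may assume $\ell\ge6k$ and $t\le k\ell^2/12$. Keep $d=\lfloor\ell/2\rfloor$, and put $h=\ell-1-d\ge\ell/3$.

Call a query *popular for* $y\in Y$ if it lies in $B_{x,y}$ for at least $2\ell$ arguments $x\in X$. Let $P_y$ consist of the queries popular for $y$ and for no other value in $Y$. These sets are pairwise disjoint.

Fix $y\in Y$. Choose a set $K_y$ of $\lfloor k/2\rfloor$ arguments from $X$ greedily, each covering as many new elements of $C_y$ as possible. As in the jamming step, every residual set $S_x=B_{x,y}\setminus\bigcup_{x'\in K_y}B_{x',y}$ with $x\in X$ satisfies
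$$|S_x|\le\frac{|C_y|}{\lfloor k/2\rfloor+1}\le\frac{4t}{k\ell}\le h .$$
Let $X_y$ consist of those $x\in X\setminus K_y$ for which all queries in $B_{x,y}$ are popular for $y$. Then
$$|X_y|\ge N-t-k-2\ell|C_y|\ge N-5t-k\ge N/2.$$

We claim that $(S_x\cap P_y)_{x\in X_y}$ is $\lceil k/2\rceil$-cover-free. Suppose instead that the member indexed by $x$ is covered by those indexed by $K'\not\ni x$, with $|K'|\le\lceil k/2\rceil$. Send $K_y\cup K'$ to $y$. The queries of $B_{x,y}$ still uncovered lie in $S_x\setminus P_y$. There are at most $h$ of them, and each is popular for some $y'\ne y$.

Cover each of these queries by sending a suitable fresh argument, other than $x$, to its $y'$. This is possible because $k+h+1\le2\ell$. Send all remaining arguments of $X$, including $x$, to $y_0$. The resulting map contradicts (6), which proves the claim.

By (2), $|P_y|=\Omega(\min\{N,\Delta\})$, which is $\Omega(\Delta)$ by (8). Since $|Y|\ge M/2$, we obtain $t=\Omega(M\Delta)$.

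**The factor $\log M/\log(k\ell)$.** It remains to treat $t=\Omega(k\ell^2)$. We adapt the counting of own subsets from Erdős et al. (1985) and Füredi (1996).

Redo the jamming with $d=\lfloor(\ell-1)/2\rfloor$. Then $|C_y|\le2t/\ell$, $|Y|\ge M/2$, and $h=\ell-1-d=\lfloor\ell/2\rfloor\ge\ell/3$. Choose uniformly at random pairwise disjoint sets $\{x\},K,X_1,\dots,X_h\subseteq X$ with $|K|=k$ and $|X_j|=\lfloor N/\ell\rfloor$. They fit because $1+k+N/2\le N-t$.

Let $Z$ be one of $K,X_1,\dots,X_h$. Given $Z\cup\{x\}$, the element $x$ is uniform in this set. Each query is exclusive to at most one of its members, so
$$\mathbb E\,\Big|B_{x,y}\setminus\bigcup_{x'\in Z}B_{x',y}\Big|\le\frac{|C_y|}{|Z|+1}.\tag{9}$$

Put $W_y=B_{x,y}\setminus\bigcup_{x'\in K}B_{x',y}$. Call $j$ *good for* $y$ if $B_{x,y}\subseteq\bigcup_{x'\in X_j}B_{x',y}$. By (9), $\mathbb E|W_y|\le2t/(k\ell)$, and each $j$ fails to be good with probability at most $2t/N\le1/8$.

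By Markov's inequality, with probability at least $1/2$ we have both $|W_y|\le8t/(k\ell)$ and at least $h/2$ good indices. Fix an outcome for which this holds on a set $Y'\subseteq Y$ of at least $M/4$ values.

Let $r=\lceil48t/(k\ell^2)\rceil$. For $y\in Y'$, split $W_y$ into possibly empty pieces $W_{y,j}$ of size at most $r$, one for each good $j$. We claim that some pair $(j,W_{y,j})$ arises from no other value in $Y'$.

Otherwise, for every $j$ good for $y$, there is $y_j\ne y$ in $Y'$ such that $j$ is good for $y_j$ and $W_{y_j,j}=W_{y,j}$. Send $K$ to $y$ and each such $X_j$ to $y_j$. Send the rest of $X$, including $x$, to one of these values, say $y_{j_0}$. The arguments in $X_j$ cover $B_{x,y_j}\supseteq W_{y,j}$. Thus both $B_{x,y}$ and $B_{x,y_{j_0}}$ are covered, contradicting (6).

Counting the possible pairs gives
$$\frac M4\le h\sum_{i\le r}\binom ti\le\ell\,(k\ell^2)^r .$$
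Here the sum is bounded by $(et/r)^r$ if $r\le t$, and by $2^r$ otherwise. Hence $M\le(k\ell)^{5r}$. Since $t=\Omega(k\ell^2)$, we have $r=O(t/(k\ell^2))$. Therefore $t=\Omega(k\ell^2\log M/\log(k\ell))$. Together with (8), this completes the proof. $\square$

**Corollary 4.** *Let $H_0=\min\{Mk^2\log N,\ k^2\ell\log N+k\ell^2\log M/\gamma\}$. Then*
$$\Omega\big(\min\{N,\ H_0/\log(k\ell)\}\big)\le H\le O\big(\min\{N\log M,\ H_0\}\big).$$
*The two sides differ by a factor $O(\log(kM))$ always, and by $O(\log(k\ell))$ when $N\ge H_0$. If $\ell=O(1)$, $k\ge4$ and $k\log k\log N\le\log M\le N/k$, then*
$$\Omega\Big(\frac{k\log M}{\log k}\Big)\le H\le O\Big(\frac{k\log M\,\log\log k}{\log k}\Big).$$

*Proof.* Giving each value its own copy of a $k$-cover-free family yields a $1$-isolating QS of length $O(Mk^2\log N)$. Reading $f$ bit by bit takes $N\lceil\log M\rceil$ queries. The rest follows from Theorems 1 and 3, using $\log2k\le\log(k\ell)$. $\square$

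In the last range of Corollary 4, our QS is shorter than every product system by a factor tending to infinity with $k$.

**Proposition 5.** *A QS solving HFO in which every query is a product set has length $\Omega(\min\{N,k\log M\})$.*

*Proof.* For such a system, $A_{x,y}=F_x\cap E_y$ for some sets of queries $F_x$ and $E_y$. As before, assume $t\le cN$, so that $k\le N/8$.

Choose disjoint $\{x\}$ and $K$ at random with $|K|=k$, and let $Z$ contain all other arguments. Put $S=F_x\setminus\bigcup_{x'\in K}F_{x'}$. The symmetry argument of (9) gives
$$\Pr[|S|>2t/k]\le\tfrac12,\qquad\Pr\Big[F_x\not\subseteq\bigcup_{x'\in Z}F_{x'}\Big]\le\frac t{N-k}<\tfrac12 .$$
Fix an outcome in which neither event occurs.

Suppose $E_y\cap S=E_{y'}\cap S$ for some $y\ne y'$. Send $K$ to $y$ and $Z$ to $y'$. The feedback is then the same whether $x$ goes to $y$ or to $y'$, although the required outputs differ. So the sets $E_y\cap S$ are distinct, and $M\le2^{2t/k}$. $\square$

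## REFERENCES

Anonymous. Testing for outliers in a hidden function. Manuscript, n.d.

A. Clementi, A. Monti, and R. Silvestri. Selective families, superimposed codes, and broadcasting on unknown radio networks. In *SODA*, 2001.

A. D'yachkov and V. Rykov. Bounds on the length of disjunctive codes. *Problemy Peredachi Informatsii*, 18(3), 1982.

P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.*, 51, 1985.

E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

P. Frankl. The shifting technique in extremal set theory. In *Surveys in Combinatorics*, 1987.

P. Frankl and N. Tokushige. *Extremal Problems for Finite Sets*. AMS, 2018.

Z. Füredi. On $r$-cover-free families. *J. Combin. Theory Ser. A*, 73, 1996.

L. Gargano, J. Körner, and U. Vaccaro. Capacities: from information theory to extremal set theory. *J. Combin. Theory Ser. A*, 68, 1994.

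A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

T. Jurdziński, D. Kowalski, M. Różański, and G. Stachowiak. Deterministic digital clustering of wireless ad hoc networks. In *PODC*, 2018. arXiv:1708.08647.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10, 1964.

E. Porat and A. Rothschild. Explicit nonadaptive combinatorial group testing schemes. *IEEE Trans. Inform. Theory*, 57, 2011.

# APPENDIX

## A DISCUSSION AND OPEN DIRECTIONS

**The domain term.** The bounds on the term in $\log N$ differ by a factor $\log2k$. By Theorem 2, closing this gap for large domains is the same problem as closing the gap in (2), up to constant factors in the parameters.

**The codomain term.** The bounds on the term in $\log M$ differ by
$$O\big(\min\{\log(k\ell),\ (\log\ell)^4\log\log4k\}\big).$$
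It would be interesting to keep the gain from the tree block when $\ell$ is a small power of $k$.

## B LIMITATIONS

**Size of the gain.** The improvement over the HFO paper's bound holds for all parameters. The further gain $\gamma$ over (1) is asymptotic and involves large constants. It affects the total length only when $k$ is much larger than $\ell$ and the term in $\log M$ dominates.

**Computation.** As in the HFO paper, running times are polynomial in $N$ and $M$, rather than in their logarithms. The upper bound in Theorem 2 is an existence result.
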